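# Stabilizing Weighted Bellman Equations with Nearly Minimal Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract**

In temporal difference (TD) methods based on weighted Bellman mappings, each state chooses how far to look ahead before bootstrapping. The resulting projected equation can be singular, even with on-policy data. We determine, up to a universal constant, how much lookahead is needed to prevent this. The setting is a finite problem with discount factor β, linear features, and one trajectory of an irreducible chain with known importance ratios.

We show that any requested mapping becomes a contraction in the given projection semi-norm if part of its bootstrapping is deferred. This takes one more trace vector, and it keeps the error within any chosen factor $K\ge1$ of the best error in the subspace. On every problem, the resulting mean lookahead is within a factor of 8 of the least possible. The comparison is with all traces that have nonnegative, feature-independent weights, dominate the requested trace, and guarantee the factor $K$ even when features and costs depend on recent history and independent noise.

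If nothing is requested and the projection uses the sampling distribution, the least mean lookahead in this class has order $1+(\Delta+K^{-2})/(1-\beta)$. Here Δ is the mean squared Hellinger distance between the target and sampling transitions. We also find the exact discount threshold below which on-policy equations need no modification. For unrestricted weights it is $\sqrt3/2$.

## 1 Overview

The basic guarantee for approximate policy evaluation (PE) with linear features is due to Tsitsiklis and Van Roy [TV97]. With on-policy data and a constant λ, the TD(λ) equation has a unique solution, whose error is at most a fixed multiple of the best error in the subspace. This holds whatever the chain and the features are.

Yu and Bertsekas [YB12] proposed to let each state have its own weights on the multistep Bellman mappings, and to project with a semi-norm. One aim was to give long lookahead to a few sensitive states without paying for it everywhere. Unique solvability of the projected equation is an assumption of their general theory, called the Regularity Condition. They found their contraction bound for state-dependent weights unsatisfactory, and they left open both how to define an optimal mapping and how to choose one.

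We address these questions together. The user requests any weighted mapping and a bias guarantee, and we seek the least lookahead that meets both. The answer is governed by the discounted running maximum of the requested trace, and a simple recursion attains it within a constant factor. In the simplest case the method is off-policy TD(λ) with
$$M_t=\max\{1,\ \beta\rho_tM_{t-1}\},\qquad \lambda_t=1-1/M_t, \tag{1.1}$$
where $\rho_t$ is the importance ratio of the latest transition.

There are several lines of earlier work. A counterexample of Yu, reported in [GRS17], shows that on-policy TD with variable λ can diverge. Emphatic TD [SMW16, Yu15, HTMM16] restores stability by changing the projection weights, and its contraction property holds in the changed norm. The methods of [AP21, CBPH22] couple the projection weights with λ. Our contraction proof uses the same column-sum principle as emphatic TD and [BY09], but we satisfy it by changing only the time of bootstrapping.

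A sufficiently long state-independent lookahead also gives stability, with a length that depends on the problem [BY09, LL25]. Other approaches restrict the features [HYM19], choose projection weights from the features [Kol11], or estimate occupancy ratios [LK25]. The mappings we construct are generalized Bellman mappings in the sense of Yu, Mahmood and Sutton [YMS18]. Those authors cut large traces to keep them bounded, whereas (1.1) cuts a smaller fraction of a larger trace. We know of no earlier lower bound on the lookahead that stability requires on a given problem.

The contributions are as follows.

- We give an algorithm that makes any requested mapping a contraction in the given semi-norm, on-policy or off-policy (Section 3).
- We prove a reverse maximal inequality that every nonnegative, feature-independent trace with a model-free regularity guarantee must satisfy, including emphatic traces. Together with a bias bound, it shows that the algorithm is nearly optimal on every problem (Section 4).
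- We evaluate the optimal lookahead in the main cases, and find the exact discount threshold for unmodified on-policy equations (Section 5).

Section 2 gives the definitions and the main result. Two proofs are placed in the appendices.

## 2 Main Ideas

The policy to be evaluated has transition matrix $P$ on $\{1,\dots,n\}$ and transition costs $g(i,j)$. Its cost vector $x^*$ is the fixed point of $Tx=g+\beta Px$, where $g$ is the vector of expected costs and $\beta\in(0,1)$. We write $H=1/(1-\beta)$.

Data come from an irreducible chain $\bar P$ with invariant distribution ζ, where $\bar p_{ij}>0$ whenever $p_{ij}>0$. The case $\bar P=P$ is *ordinary PE*, and the general case is *exploration-enhanced PE*. Let $\{i_t\}_{t\in\mathbb Z}$ be the stationary chain under $\bar P$, and let $\mathcal F_t$ be its history up to time $t$. Put
$$\rho_t=\frac{p_{i_{t-1}i_t}}{\bar p_{i_{t-1}i_t}},\qquad \gamma_t=\beta\rho_t,\qquad \gamma_{s,t}=\gamma_{s+1}\cdots\gamma_t,\qquad \gamma_{t,t}=1 .$$
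Then $\mathbb E[\gamma_{t+1}x(i_{t+1})\mid\mathcal F_t]=\beta(Px)(i_t)$. In particular $\mathbb E[\gamma_{s,t}\mid\mathcal F_s]=\beta^{t-s}$, which justifies the interchanges of sums and expectations below.

The projection is specified by a function $w\ge0$ on the states, scaled so that $\xi_i=\zeta_iw(i)$ sums to one. (The algorithm will not need this scaling.) Let $\|x\|_\xi^2=\sum_i\xi_ix(i)^2$. A subspace $S$ is *admissible* if $\|\cdot\|_\xi$ is a norm on it, and the projection $\Pi_\xi$ onto $S$ is then well defined. Let Φ be a basis matrix of $S$ with rows $\phi(i)'$. We abbreviate $w_t=w(i_t)$ and $\phi_t=\phi(i_t)$.

### 2.1 Lookahead Rules and their Projected Equations

An array $\{a_{s,t}\}_{s\le t}$ is *causal* if $a_{s,t}$ is a fixed measurable function of $t-s$ and $(i_t,i_{t-1},\dots)$.

**Definition 2.1.** *A lookahead rule is a causal array σ with $1=\sigma_{s,s}\ge\sigma_{s,s+1}\ge\cdots\ge0$.*

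The number $\sigma_{s,t}$ is the fraction of the estimate begun at time $s$ that continues past time $t$. The rule defines the affine mapping
$$(T^\sigma x)(i)=x(i)+\mathbb E\Big[\sum_{k\ge0}\sigma_{0,k}\gamma_{0,k}\,(Tx-x)(i_k)\ \Big|\ i_0=i\Big], \tag{2.1}$$
which fixes $x^*$. The weighted mapping $T^{(\mathbf c)}_i=\sum_kc_{ik}T_i^k$ of [YB12] corresponds to $\sigma_{s,t}=\sum_{k>t-s}c_{i_sk}$. The variable-λ method [Sut95, SB98] corresponds to $\sigma_{s,t}=\lambda(i_{s+1})\cdots\lambda(i_t)$.

Summation by parts shows that the linear part $A$ of $T^\sigma$ is
$$(Ax)(i)=\mathbb E\Big[\sum_{k\ge1}(\sigma_{0,k-1}-\sigma_{0,k})\gamma_{0,k}\,x(i_k)\ \Big|\ i_0=i\Big]. \tag{2.2}$$
Thus $A\ge0$. By (2.1), its row sums satisfy
$$(A\mathbf 1)(i)=1-(1-\beta)\,\mathbb E\Big[\sum_{k\ge0}\sigma_{0,k}\gamma_{0,k}\ \Big|\ i_0=i\Big]\le\beta. \tag{2.3}$$

The *trace* of the rule, the *mass* of the trace, and the *mean lookahead* are
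$$Z_t=\sum_{s\le t}w_s\sigma_{s,t}\gamma_{s,t}\,\phi_s,\qquad R_t=\sum_{s\le t}w_s\sigma_{s,t}\gamma_{s,t},\qquad \ell(\sigma)=\mathbb E R_0 .$$
By stationarity, $\ell(\sigma)$ is the expected discounted number of transitions in an estimate, averaged over starting states with the weights ξ. It equals 1 for TD(0), $1/(1-\lambda\beta)$ for TD(λ), and $H$ for Monte Carlo evaluation.

Stationarity also shows that the projected equation $\Phi r=\Pi_\xi T^\sigma\Phi r$ is equivalent to
$$\mathbb E[Z_0\,\delta_0(r)]=0,\qquad \delta_t(r)=\rho_{t+1}\big(g(i_t,i_{t+1})+\beta\phi_{t+1}'r\big)-\phi_t'r. \tag{2.4}$$

### 2.2 Model-Free Guarantees

For the lower bound we allow more than lookahead rules.

**Definition 2.2.** *A trace scheme is a nonnegative causal array ω whose mass $F_t=\sum_{s\le t}\omega_{s,t}$ satisfies $0<\mathbb EF_0<\infty$. Its size is $\mathbb EF_0$. Its equation is (2.4) with $\sum_{s\le t}\omega_{s,t}\phi_s$ in place of $Z_t$. It honors a rule σ if $\omega_{s,t}\ge w_s\sigma_{s,t}\gamma_{s,t}$ for all $s\le t$.*

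A lookahead rule is a trace scheme whose size is its mean lookahead. Emphatic methods are also trace schemes. A scheme can therefore honor σ by looking further ahead, by adding emphasis, or by doing both. Its weights may depend on $P$ and $\bar P$, but not on the features or the costs.

A *lift* of the problem is an irreducible chain with states
$$(i_{t-m},\dots,i_t,\ e_t),$$
where $m\ge0$ and $\{e_t\}$ is an independent finite Markov chain that moves in the same way under both policies. Only words $(i_{t-m},\dots,i_t)$ of positive probability are included. The quantities $\rho_t$, $w_t$, σ and ω are unchanged, while features and costs may depend on the whole lifted state. The semi-norm is formed from $w$ and the lifted invariant distribution.

**Definition 2.3.** *A trace scheme is regular if its equation has a unique solution $\bar x=\Phi\bar r$ on every lift, for every admissible subspace $S$ and all costs. It is $K$-accurate if, in addition, this solution always satisfies*
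$$\|\bar x-x^*\|_\xi\le K\min_{x\in S}\|x-x^*\|_\xi .$$

An algorithm that computes its weights from the ratios, from $w_t$ and from the requested rule acts identically on all lifts. So if it has a guarantee for all chains and features, as in [TV97] or [SMW16], it must be regular in this sense.

### 2.3 The Least Lookahead

For a requested rule σ, define
$$R_t^*=\sup_{s\le t}\gamma_{s,t}R_s,\qquad \ell^*(\sigma)=\mathbb ER_0^* .$$
Bounding the supremum by a sum shows that $\ell^*(\sigma)$ is finite. The following is our main result.

**Proposition 2.1.** *Fix $P,\bar P,\beta,w$ as above, a lookahead rule σ, and $K\ge1$.*

*(a) The algorithm of Section 3 defines a $K$-accurate lookahead rule $\tilde\sigma\ge\sigma$ with*
$$\ell(\tilde\sigma)\le\ell^*(\sigma)+H/K^2 .$$
*If $K^2\ge H$, then $\ell(\tilde\sigma)=\ell^*(\sigma)$.*

*(b) Every regular trace scheme that honors σ has size at least $\ell^*(\sigma)/4$. If it is $K$-accurate, its size is also at least $H/(4K^2)$.*

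*Hence $\ell(\tilde\sigma)$ is at most 8 times the size of any $K$-accurate trace scheme that honors σ.*

The comparison holds separately for each pair of chains, each semi-norm and each request. We prove part (a) in Section 3 and part (b) in Section 4.

## 3 An Algorithm with Deferred Bootstrapping

The total weight of the estimates that bootstrap at time $t$ is
$$d_t=\sum_{s<t}w_s(\sigma_{s,t-1}-\sigma_{s,t})\gamma_{s,t}=\gamma_tR_{t-1}+w_t-R_t\ \ge0. \tag{3.1}$$
We call $d_t$ the *load*. By (2.3) and the Cauchy–Schwarz inequality, $(Ax)^2\le\beta A(x^2)$ componentwise. Averaging with ξ, and shifting the $k$th term of (2.2) back by $k$ steps, gives
$$\|Ax\|_\xi^2\le\beta\,\mathbb E\big[d_0\,x(i_0)^2\big]. \tag{3.2}$$
So $A$ is a contraction if the load never exceeds $w_t$. The algorithm enforces this by making any excess wait.

### 3.1 Recursive Computation

**Deferral Algorithm** (parameter $\kappa\in[0,1]$; all variables are zero before time 0). At time $t$:

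(1) Compute the requested trace $Z_t$. Compute its mass $R_t$ by the same formulas with $\phi\equiv1$.

(2) Set
$$N_t=\gamma_tM_{t-1}+w_t-R_t,\qquad \theta_t=(1-\kappa w_t/N_t)^+, \tag{3.3}$$
with $\theta_t=0$ if $N_t=0$, and set
$$M_t=\max\{R_t,\ \gamma_tM_{t-1}+(1-\kappa)w_t\}. \tag{3.4}$$

(3) Set
$$\tilde Z_t=(1-\theta_t)Z_t+\theta_t\big(\gamma_t\tilde Z_{t-1}+w_t\phi_t\big), \tag{3.5}$$
and use $\tilde Z_t$ as the trace in TD or least squares TD (LSTD).

Here $N_t$ is the weight that is due to bootstrap, including weight deferred earlier. At most $\kappa w_t$ of it is served, and $\theta_t$ is the fraction that waits. If the request is TD(0), $w\equiv1$ and $\kappa=1$, the algorithm reduces to (1.1).

### 3.2 The Limiting Equation

The stationary version of (3.4) is given by the usual formula for a queue [Loy62]:
$$M_t=\sup_{s\le t}\Big\{\gamma_{s,t}R_s+(1-\kappa)\sum_{u=s+1}^t\gamma_{u,t}w_u\Big\}. \tag{3.6}$$
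It satisfies $R_t\le M_t$ and $\mathbb EM_0\le\ell^*(\sigma)+(1-\kappa)H$. Define $N_t$ and $\theta_t$ from it by (3.3). Then $N_t\ge d_t\ge0$, so $\theta_t\in[0,1]$. Let
$$\tilde\sigma_{s,s}=1,\qquad \tilde\sigma_{s,t}=(1-\theta_t)\sigma_{s,t}+\theta_t\tilde\sigma_{s,t-1}\quad(t>s). \tag{3.7}$$

**Proposition 3.1.** *The array $\tilde\sigma$ is a lookahead rule with $\tilde\sigma\ge\sigma$. Its trace satisfies (3.5) and has mass $M_t$. The linear part $\tilde A$ of $T^{\tilde\sigma}$ satisfies*
$$\|\tilde Ax\|_\xi\le\sqrt{\beta\kappa}\,\|x\|_\xi\qquad\text{for all }x,$$
*and $\tilde\sigma$ is $(1-\beta\kappa)^{-1/2}$-accurate.*

*Proof.* If $\tilde\sigma_{s,t-1}\ge\sigma_{s,t-1}$, then (3.7) gives $\sigma_{s,t}\le\tilde\sigma_{s,t}\le\tilde\sigma_{s,t-1}$. The first claim follows by induction.

Multiplying (3.7) by $w_s\gamma_{s,t}\phi_s$ and summing over $s$ gives (3.5). In the same way, the mass $\tilde R_t$ of $\tilde\sigma$ satisfies
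$$\tilde R_t=(1-\theta_t)R_t+\theta_t(\gamma_t\tilde R_{t-1}+w_t).$$
So does $M_t$, because $M_t=R_t+(N_t-\kappa w_t)^+=R_t+\theta_tN_t$. Both processes are stationary and integrable. Hence $\mathbb E|\tilde R_0-M_0|\le\beta\,\mathbb E|\tilde R_0-M_0|$, and $\tilde R_t=M_t$ almost surely.

By (3.1) and (3.4), the load of $\tilde\sigma$ is $\gamma_tM_{t-1}+w_t-M_t\le\kappa w_t$. The bound on $\tilde A$ now follows from (3.2).

Thus $\Pi_\xi T^{\tilde\sigma}$ is a contraction on each admissible $S$, with a unique fixed point $\bar x$. As in [TV97], we have $\bar x-\Pi_\xi x^*=\Pi_\xi\tilde A(\bar x-x^*)$, so orthogonality gives
$$\|\bar x-x^*\|_\xi^2\le\beta\kappa\,\|\bar x-x^*\|_\xi^2+\|\Pi_\xi x^*-x^*\|_\xi^2 .$$
The construction gives the same $\tilde\sigma$ on every lift, and the same argument applies there. □

*Proof of Prop. 2.1(a).* Take $\kappa=\min\{1,(1-K^{-2})/\beta\}$. Then $(1-\beta\kappa)^{-1/2}\le K$ and $1-\kappa\le K^{-2}$. If $K^2\ge H$, then $\kappa=1$ and $M_t=R^*_t$. □

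The choice $\kappa=\beta$ gives the factor $(1-\beta^2)^{-1/2}$ of on-policy TD(0). Here it holds for any requested weights, off-policy, and in the user's semi-norm.

Standard on-policy methods are left unchanged. In ordinary PE with $w\equiv1$ and state-independent weights, $R_t$ is a constant that is at least 1. If $\kappa\ge\beta$, then (3.6) gives $M_t=R_t$, so $N_t\le\beta$ and $\theta_t=0$.

**Proposition 3.2.** *Suppose $\sigma_{s,t}$ depends only on $(i_s,\dots,i_t)$, as it does for weighted mappings and for variable λ. Let $S$ be admissible, and let $\Phi\bar r$ solve the projected equation of $\tilde\sigma$. Run the algorithm from any initial state. With probability one:*

*(a) The LSTD equation $\sum_{s<t}\tilde Z_s\delta_s(r)=0$ has a unique solution for all large $t$, and this solution converges to $\bar r$.*

*(b) For any $a>0$, the TD iterates $r_{t+1}=r_t+\frac a{t+1}\tilde Z_t\delta_t(r_t)$ converge to $\bar r$.*

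The proof is in Appendix A.

## 4 Lower Bounds

Fix a trace scheme ω. For a single feature with values $f_t$, the matrix of its equation is the scalar
$$Q(f)=\mathbb E\big[z_0(f_0-\gamma_1f_1)\big]=\mathbb E\big[f_0(z_0-\gamma_0z_{-1})\big],\qquad z_t=\sum_{s\le t}\omega_{s,t}f_s .$$
We have $Q(\mathbf 1)=(1-\beta)\mathbb EF_0>0$. On a given lift, $Q$ is continuous and the positive features form a convex set. Therefore
$$\omega\text{ regular}\quad\Longrightarrow\quad Q(f)>0\ \text{ for every positive feature on every lift.} \tag{4.1}$$

### 4.1 A Reverse Maximal Inequality

**Proposition 4.1.** *Every regular trace scheme satisfies*
$$\mathbb E\Big[\sup_{s\le0}\gamma_{s,0}F_s\Big]\le4\,\mathbb EF_0 .$$

The proof builds a feature from its own trace. The feature is small when the trace sets a new discounted record, and large when the trace is below its record. The pathwise step is in the spirit of the proofs of Doob's inequalities in [ABP+13].

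*Proof.* Write $F^*=\sup_{s\le0}\gamma_{s,0}F_s$.

*Step 1: the feature.* Let $y_{-1}=h_{-1}=0$. For $t=0,1,\dots$ we choose $f_t\in[1,2]$ and set
$$y_t=\sum_{s=0}^t\omega_{s,t}f_s,\qquad h_t=\max\{y_t,\ \gamma_th_{t-1}\}.$$
Given the earlier choices, $y_t$ is a nondecreasing affine function of $f_t$. Choose $f_t$ as follows.

- If $f_t=1$ gives $y_t\ge\gamma_th_{t-1}$, take $f_t=1$.
- Otherwise, if $f_t=2$ gives $y_t\le\gamma_th_{t-1}$, take $f_t=2$.
- In the remaining case, take the unique $f_t\in(1,2)$ with $y_t=\gamma_th_{t-1}$.

The variables $f_t,y_t,h_t$ are $\mathcal F_t$-measurable and integrable.

*Step 2: a pathwise inequality.* In all three cases, $f_t$ is a supergradient at $y_t$ of the concave function
$$\psi(y)=2y-\max\{y,\ \gamma_th_{t-1}\}.$$
Put $U_t=2y_t-h_t$. Then $\psi(y_t)=U_t$. Since $y_{t-1}\le h_{t-1}$, we also have $\psi(\gamma_ty_{t-1})=\gamma_tU_{t-1}$. The supergradient inequality gives
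$$f_t\,(y_t-\gamma_ty_{t-1})\le U_t-\gamma_tU_{t-1}. \tag{4.2}$$

Since $f_s\le2$, we have $y_t\le2F_t$. Since $f_s\ge1$, stationarity and monotone convergence give
$$\mathbb Eh_t\ \ge\ \mathbb E\max_{-t\le s\le0}\gamma_{s,0}\sum_{u=-t}^{s}\omega_{u,s}\ \longrightarrow\ \mathbb EF^*\qquad(t\to\infty).$$
Consequently,
$$\mathbb EU_t\le4\,\mathbb EF_0,\qquad \limsup_{t\to\infty}\mathbb EU_t\le4\,\mathbb EF_0-\mathbb EF^*. \tag{4.3}$$

*Step 3: a stationary feature.* Let $L>n$ be prime, and let $e_t=e_0+t \bmod L$ be an independent clock with $e_0$ uniform. Restart the construction of Step 1 whenever the clock shows 0. This gives a stationary process $\hat f_t\in[1,2]$ that is a function of $e_t$ and $(i_t,i_{t-1},\dots)$. Let $z_t$ be its trace.

On the event $e_0=0$, for $0\le t<L$, we have
$$\hat f_t=f_t,\qquad z_{t-1}\ge y_{t-1},\qquad z_t\le y_t+2\sum_{s<0}\omega_{s,t}.$$
Put $\epsilon_t=\mathbb E\sum_{s<0}\omega_{s,t}$. This is a tail of the convergent series for $\mathbb EF_0$, so $\epsilon_t\to0$. Averaging over the clock and using (4.2), we obtain
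$$Q(\hat f)\le\frac1L\sum_{t=0}^{L-1}\big(\mathbb EU_t-\beta\,\mathbb EU_{t-1}+4\epsilon_t\big)
=\frac{1-\beta}L\sum_{t=0}^{L-2}\mathbb EU_t+\frac{\mathbb EU_{L-1}}L+\frac4L\sum_{t=0}^{L-1}\epsilon_t .$$
By (4.3),
$$\limsup_{L\to\infty}Q(\hat f)\le(1-\beta)\big(4\,\mathbb EF_0-\mathbb EF^*\big). \tag{4.4}$$

*Step 4: finite lifts.* The chain $(i_{t-m},\dots,i_t,e_t)$ is irreducible, because $L$ is coprime to the period of $\bar P$. Let $f^{(m)}_t\in[1,2]$ be the conditional expectation of $\hat f_t$ given this state. By (4.1), $Q(f^{(m)})>0$.

By martingale convergence, $f^{(m)}_t\to\hat f_t$ almost surely for every $t$. The integrands in the first formula for $Q$ are dominated by $4F_0(1+\gamma_1)$. Hence $Q(\hat f)\ge0$ for every prime $L>n$, and (4.4) proves the claim. □

### 4.2 The Cost of a Small Bias

**Proposition 4.2.** *A $K$-accurate trace scheme with $\mathbb E\omega_{0,0}\ge1$ has size at least $H/(4K^2)$.*

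*Proof.* Put $a=(1-\beta)\mathbb EF_0$ and $b=\mathbb E\omega_{0,0}$. Use the lift with $m=0$ in which the $e_t$ are independent fair signs. Let the cost at time $t$ be $e_t$, so that $x^*=e$. Let $S$ be spanned by $f=1+\epsilon e$, where $\epsilon=\sqrt{a/b}$.

The trace is $z_0=F_0+\epsilon\sum_s\omega_{s,0}e_s$, and the equation reads
$$\mathbb E\big[z_0\big(e_0-r(1-\beta+\epsilon e_0)\big)\big]=0 .$$
Since ω is independent of the signs, its solution is
$$\bar r=\frac{\epsilon b}{a+\epsilon^2b}=\frac12\sqrt{\frac ba}.$$
Now $\|\bar rf-x^*\|_\xi^2=\bar r^2+(\bar r\epsilon-1)^2\ge\bar r^2$, while the distance from $x^*$ to $S$ is at most $\|x^*\|_\xi=1$. Hence $K^2\ge b/(4a)\ge1/(4a)$. □

*Proof of Prop. 2.1(b).* If ω honors σ, then $F_t\ge R_t$ and $\mathbb E\omega_{0,0}\ge\mathbb Ew_0=1$. Apply Props. 4.1 and 4.2. □

## 5 Applications in Policy Evaluation

In this section $w\equiv1$, so the projection uses the sampling distribution ζ.

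### 5.1 Exploration-Enhanced PE

Every lookahead rule honors TD(0). With this request, Prop. 2.1 therefore describes the best of all lookahead rules. Let
$$\Delta=\mathbb E(\sqrt{\rho_1}-1)^2=\sum_i\zeta_i\sum_j\big(\sqrt{p_{ij}}-\sqrt{\bar p_{ij}}\big)^2 .$$

**Proposition 5.1.** *For the TD(0) request, $H\Delta/16\le\ell^*\le4+8H\Delta$. Consequently, the infimum $\ell_K$ of the mean lookahead over all $K$-accurate lookahead rules satisfies*
$$\max\Big\{1,\ \frac{H\Delta}{64},\ \frac H{4K^2}\Big\}\ \le\ \ell_K\ \le\ 4+8H\Delta+\frac H{K^2}.$$

*Proof.* Write $X=R^*_0\ge1$ and $\rho=\rho_1$. The variable $X_1=\max\{1,\beta\rho X\}=R_1^*$ has the same law as $X$, and $\mathbb E[\rho\mid X]=1$. Hence
$$J:=\mathbb E(1-\beta\rho X)^+=\mathbb E[X_1-\beta\rho X]=\ell^*/H .$$

For the upper bound, let $\psi(x)=1/(1+x)$. For $y\ge0$,
$$\psi(y)-\psi(\max\{1,y\})\ge\tfrac14(1-y)^+,\qquad \psi(\beta y)-\psi(y)\le1-\beta .$$
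Since $\mathbb E\psi(X_1)=\mathbb E\psi(X)$, these inequalities give
$$J/4\le1-\beta+\mathbb E[\psi(\rho X)-\psi(X)].$$
In the expansion of $\psi(\rho X)$ about $X$, the linear term has mean zero. The exact remainder is
$$\frac{X^2(\rho-1)^2}{(1+X)^2(1+\rho X)}\le\frac{(\rho-1)^2}{1+\rho}\le2(\sqrt\rho-1)^2 .$$
Thus $J\le4(1-\beta)+8\Delta$.

For the lower bound, note that $\ln(1+x)$ is increasing and 1-Lipschitz on $x\ge0$. Therefore
$$J\ge\mathbb E\ln(1+X_1)-\mathbb E\ln(1+\rho X)=\mathbb E[-\ln Y],\qquad Y=1+\frac X{1+X}(\rho-1).$$
Since $\mathbb EY=1$ and $-\ln Y\ge2(1-\sqrt Y)$, we get $J\ge\mathbb E(\sqrt Y-1)^2$. Because $X\ge1$ and $Y\le\max\{1,\rho\}$,
$$|\sqrt Y-1|=\frac X{1+X}\cdot\frac{\sqrt\rho+1}{\sqrt Y+1}\,|\sqrt\rho-1|\ \ge\ \tfrac14|\sqrt\rho-1| .$$
Thus $J\ge\Delta/16$. The bounds on $\ell_K$ follow from Prop. 2.1. □

Only the average mismatch between the policies enters this result. State-independent weights cannot in general take advantage of that.

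**Example 5.1.** Take two states, with $p_{12}=\bar p_{12}=1/H$, $p_{22}=1$ and $\bar p_{22}=1/4$. Then $\Delta=\zeta_2\le4/(3H)$. So the rule (1.1) is regular and has mean lookahead below 15.

Now let state-independent weights $\{c_k\}$ be regular. On the lift with window $m$, put $f=2^j$ if the word ends with a 1 followed by $j$ copies of 2, where $1\le j\le m$. Put $f=0$ otherwise. Such an ending has probability $a4^{-j}$ for a constant $a>0$, and there $P^kf=2^kf$ whenever $j+k\le m$. By (4.1) and continuity,
$$0\le Q(f)\le am-a\sum_{k<m}c_k(2\beta)^k(m-k).$$
Dividing by $am$ and letting $m\to\infty$ gives $\sum_{k<\infty}c_k\beta^k\le1/2$. By (2.3), the mean lookahead is at least $H/2$. □

### 5.2 Ordinary PE with State-Dependent Weights

**Proposition 5.2.** *In ordinary PE, every lookahead rule satisfies*
$$\ell^*\le1+\sqrt{(\ell-1)H}. \tag{5.1}$$
*The order is sharp: for every integer $k$ with $2\le k\le H/2$, there is a chain and a weighted Bellman mapping with $\ell\le1+2k^2/H$ and $\ell^*\ge k/4$.*

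*Proof.* Let $V_t=R^*_t-1$, which lies in $[0,H]$. We have $R_t^*=\max\{R_t,\beta R^*_{t-1}\}$. If $V_t>\beta V_{t-1}$, then $R^*_t=R_t$, and (3.1) gives $V_t=R_t-1\le\beta V_{t-1}+\beta$. In all cases, therefore,
$$V_t^2-\beta^2V_{t-1}^2\le2\beta(R_t-1).$$
Taking expectations gives $\mathbb EV_0^2\le2\beta(\ell-1)/(1-\beta^2)\le(\ell-1)H$, which implies (5.1).

For sharpness, take a deterministic cycle of length $n=\lfloor H/2\rfloor\ge H/4$. Let $k$ consecutive states all look ahead to the state that follows them, and let the others look one step ahead. Then $\ell-1\le k^2/(2n)\le2k^2/H$. Since $\beta^j\ge1/2$ for $j\le n$, the mass is at least $k/2$ at the last of the $k$ states. So $R_t^*\ge k/4$ at all times. □

With $k$ near $\sqrt H$, a request of bounded mean lookahead forces every regular scheme that honors it to have size at least of order $\sqrt H$. A few sensitive states can thus be expensive when they are visited consecutively. By (5.1), a request of bounded mean lookahead never costs more than order $\sqrt H$.

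### 5.3 When No Modification Is Needed

Let $0\le\lambda_-<\lambda_+\le1$. A rule has *range* $[\lambda_-,\lambda_+]$ if
$$\lambda_-\sigma_{s,t-1}\le\sigma_{s,t}\le\lambda_+\sigma_{s,t-1}\qquad\text{for all }s<t.$$
This covers both variable λ and the starting-state parameters $\lambda_i$ of [YB12], when they take values in the interval. Let $\mu_a$ and $\mu_h$ be the arithmetic and harmonic means of $1-\lambda_-$ and $1-\lambda_+$, with $\mu_h=0$ if $\lambda_+=1$. Define
$$\beta_*=\sqrt{\frac{2-\mu_a}{2-\mu_h}} .$$

**Proposition 5.3.** *Consider ordinary PE with $w\equiv1$.*

*(a) If $\beta<\beta_*$, every rule with range $[\lambda_-,\lambda_+]$ is $K$-accurate, with $K$ depending only on $\beta,\lambda_-,\lambda_+$.*

*(b) If $\beta>\beta_*$, there is a deterministic cycle, a weighted Bellman mapping with this range, and a single positive feature for which the projected equation is singular.*

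*(c) Let $c\ne c'$ be any two probability distributions on the positive integers. For all β close enough to 1, a singular equation as in (b) arises from a weighted mapping that uses only $c$ and $c'$.*

The proof is in Appendix B. Every rule has range $[0,1]$, so the threshold for unrestricted weights is $\sqrt3/2$. For this class, the criterion of [YB12, Cor. 2.2] requires $\beta<1/\sqrt2$. For the range $[0.9,1]$, the threshold is about $0.987$.

## 6 Discussion

Prop. 2.1 gives one precise meaning to an optimal Bellman mapping: it has the least lookahead among those that honor the request and carry a given model-free bias guarantee. Deferral attains this optimum within a factor of 8. It also removes the need to assume the Regularity Condition.

The results have limits. The cost is measured by mean lookahead, and we prove no bound on estimation variance. Off-policy, the deferred traces can be unbounded. The lower bounds do not cover signed or feature-dependent weights, or methods that only need to work on one unlifted chain. We do not claim that the constants 4 and 8 are best possible, and Prop. 5.3 does not treat the case $\beta=\beta_*$.

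## Appendices

### A Proof of Proposition 3.2

Since $\zeta>0$, it suffices to treat the stationary chain. A superscript ∘ marks the variables of the algorithm started at time 0, and unmarked variables are the stationary ones. The letter $D$ denotes almost surely finite random constants.

*The initial condition is forgotten.* The differences $R_t-R_t^\circ$ and $Z_t-Z_t^\circ$ consist of the terms with $s<0$, so they are bounded in norm by $D\gamma_{0,t}$. By (3.4) and induction, the same holds for $M_t-M_t^\circ$. It then holds for $N_t-N_t^\circ$.

Let $W_t=\gamma_t\tilde Z_{t-1}+w_t\phi_t-Z_t$. This is a nonnegative combination of feature vectors with total weight $N_t$, so $|W_t|\le N_t\max_i|\phi(i)|$. Considering the positions of $N_t$ and $N_t^\circ$ relative to $\kappa w_t$ in (3.3) gives
$$|\theta_t-\theta_t^\circ|\,N_t\le|N_t-N_t^\circ| .$$
By (3.5),
$$\tilde Z_t-\tilde Z_t^\circ=(1-\theta_t^\circ)(Z_t-Z_t^\circ)+\theta_t^\circ\gamma_t(\tilde Z_{t-1}-\tilde Z_{t-1}^\circ)+(\theta_t-\theta_t^\circ)W_t .$$
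Hence $|\tilde Z_t-\tilde Z_t^\circ|\le D(t+1)\gamma_{0,t}$. This tends to zero, because $\beta^{-t}\gamma_{0,t}$ is a nonnegative martingale and so is almost surely bounded.

*Part (a).* Put $C_t=\tilde Z^\circ_t(\phi_t-\gamma_{t+1}\phi_{t+1})'$ and $b_t=\tilde Z_t^\circ\delta_t(\bar r)$. The stationary trace is integrable. By the preceding estimate and the ergodic theorem, the time averages of $C_t$ converge to
$$C=\Phi'\mathrm{diag}(\xi)(I-\tilde A)\Phi,$$
and those of $b_t$ converge to 0. The averages of $\|C_t\|$ and $|b_t|$ also have finite limits. By Prop. 3.1,
$$r'Cr\ge(1-\sqrt{\beta\kappa})\,\|\Phi r\|_\xi^2 ,$$
so $C$ is positive definite. Since $\tilde Z_t^\circ\delta_t(r)=b_t-C_t(r-\bar r)$, part (a) follows.

*Part (b).* We use a standard averaging argument (cf. [Kou96]). Fix a path on which the four averages converge. The error $u_t=r_t-\bar r$ satisfies
$$u_{t+1}=u_t-\frac a{t+1}(C_tu_t-b_t).$$
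Fix $\epsilon\in(0,1)$ and let $t_j=\lceil\exp(j\epsilon)\rceil$. If a sequence $v_t$ has limiting average $\bar v$, summation by parts gives $\sum_{t_j\le t<t_{j+1}}v_t/(t+1)\to\epsilon\bar v$.

Expand the recursion over one such block. Use the limits for $C_t$ and $b_t$ in the first-order terms, and those for $\|C_t\|$ and $|b_t|$ to bound the higher-order terms. For all large $j$,
$$u_{t_{j+1}}=(I-a\epsilon C)u_{t_j}+O(\epsilon^2)\,(1+|u_{t_j}|),$$
and within the block, $u_t-u_{t_j}=O(\epsilon)(1+|u_{t_j}|)$. The implied constants do not depend on ε.

Since $C$ is positive definite, there is $c>0$ with $\|I-a\epsilon C\|\le1-c\epsilon$ for small ε. It follows that $\limsup_t|u_t|=O(\epsilon)$. Letting $\epsilon\to0$ completes the proof. □

### B Proof of Proposition 5.3

We use a quadratic storage function in the sense of [Wil72]. Put
$$\eta_1=1-\lambda_+,\qquad \eta_2=1-\lambda_-,\qquad p=\frac1{\eta_1+\eta_2},\qquad h=1-p\eta_1\eta_2=1-\frac{\mu_h}2 .$$
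Then $p>1/2$ and $p\beta_*^2=(p-\frac14)/h$. For $\eta\in\{\eta_1,\eta_2\}$ and $\lambda=1-\eta$, we have $p\eta^2+\eta\lambda+\lambda^2=h$. The Cauchy–Schwarz inequality for the positive definite form $f^2-fv+pv^2$ therefore gives
$$p\beta_*^2(\eta f+\lambda v)^2\le f^2-fv+pv^2 . \tag{B.1}$$
Equality holds when $(f,v)$ is proportional to $(p\eta+\lambda/2,\ 1-\eta/2)$.

*Part (a).* Given a vector $x$, let $f_t=|x(i_t)|$ and
$$v_s=\sup\ \sum_{t>s}\beta^{t-s}\lambda_{s+1}\cdots\lambda_{t-1}(1-\lambda_t)f_t ,$$
where the supremum is taken pathwise over all sequences $\lambda_t\in[\lambda_-,\lambda_+]$. The process $v_t$ is bounded and stationary, and
$$v_{t-1}=\beta\max_{\lambda\in\{\lambda_-,\lambda_+\}}\big((1-\lambda)f_t+\lambda v_t\big).$$
Applying (B.1) and taking expectations, we obtain
$$\mathbb E f_0v_0+b\,\mathbb Ev_0^2\le\|x\|_\xi^2,\qquad b=p(\beta_*^2/\beta^2-1)>0 .$$

By (2.2), $|(Ax)(i)|\le\mathbb E[v_0\mid i_0=i]$. Hence
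$$\|Ax\|_\xi\le b^{-1/2}\|x\|_\xi,\qquad \langle x,Ax\rangle_\xi+b\|Ax\|^2_\xi\le\|x\|_\xi^2 .$$
The second inequality implies $\langle x,Ax\rangle_\xi\le\alpha\|x\|_\xi^2$, where $\alpha<1$ is the positive root of $\alpha+b\alpha^2=1$. So the projected equation has a unique solution $\bar x$.

The vector $y=\bar x-\Pi_\xi x^*$ satisfies $y=\Pi_\xi A(y+\Pi_\xi x^*-x^*)$. Taking the inner product with $y$ gives
$$(1-\alpha)\|y\|_\xi\le b^{-1/2}\|\Pi_\xi x^*-x^*\|_\xi .$$
The same argument applies on every lift, so we may take $K=1+b^{-1/2}/(1-\alpha)$.

*Part (b).* Consider the deterministic motion $t\to t+1$ on $\mathbb Z$. Let $\lambda(t)=\lambda_+$ for $t\le0$ and $\lambda(t)=\lambda_-$ for $t\ge1$, and put $\eta(t)=1-\lambda(t)$. Define $v_0=1$ and
$$v_{t-1}=\frac{\beta_*h}{1-\eta(t)/2}\,v_t,\qquad f_t=\frac{p\,\eta(t)+\lambda(t)/2}{1-\eta(t)/2}\,v_t>0 .$$
The number $\beta_*h=\sqrt{(1-\mu_a/2)(1-\mu_h/2)}$ lies strictly between $1-\eta_2/2$ and $1-\eta_1/2$. So $v$ and $f$ decay geometrically in both directions.

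These sequences satisfy $v_{t-1}=\beta_*(\eta(t)f_t+\lambda(t)v_t)$. Thus $v=A_{\beta_*}f$, where $A_\beta$ is the matrix (2.2) of this variable-λ rule at discount factor β. They also give equality in (B.1):
$$pv_{t-1}^2=f_t^2-f_tv_t+pv_t^2 .$$
Summing over $t$ yields $\sum_tf_tv_t=\sum_tf_t^2$. For $\beta>\beta_*$ we have $A_\beta f\ge(\beta/\beta_*)v$, and so
$$\sum_tf_t(A_\beta f)_t>\sum_tf_t^2 .$$

By monotone convergence, this inequality persists when $f$ is truncated to a long interval. Closing the interval into a cycle only adds nonnegative terms on the left. On this cycle, $Q(f)<0<Q(\mathbf 1)$, so $Q$ vanishes at a positive convex combination of $f$ and $\mathbf 1$. Since the chain is deterministic, the weights are determined by the starting state, and the mapping is a weighted Bellman mapping.

*Part (c).* Choose $n$ so large that $c$ and $c'$ remain distinct when reduced modulo $n$. On the $n$-cycle, let one state use $c'$ and the others use $c$. At $\beta=1$, the matrix $A$ is stochastic but not doubly stochastic. So there is a vector $u$ with $\langle\mathbf 1,(I-A)u\rangle_\xi<0$, and
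$$Q(\mathbf 1+\epsilon u)=\epsilon\langle\mathbf 1,(I-A)u\rangle_\xi+O(\epsilon^2)<0$$
for a small $\epsilon>0$ with $\mathbf 1+\epsilon u>0$. By continuity, the inequality holds for all β close enough to 1. The conclusion follows as in part (b). □
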